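\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\newcommand{\bfl}{\bm{\lambda}}
\newcommand{\bfb}{\bm{\beta}}
\newcommand{\bfg}{\bm{\gamma}}
\newcommand{\bfm}{\bm{m}}
\newcommand{\bfz}{\bm{z}}
\newcommand{\bfT}{\bm{T}}
\newcommand{\calI}{\mathcal{I}}
\begin{document}

{\LARGE\bf A short proof of the correspondence between $g$-priors for log-linear and logistic regression models}

\vspace{0.4cm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract:} Suppose that a contingency table has a binary factor, and that a log-linear model for the table is saturated in the other factors. Papathomas (2018) proved that the $g$-prior for this model induces the $g$-prior for the logistic regression of the binary factor on the rest. We derive this theorem from the identity $u^2+v^2=\frac12(u+v)^2+\frac12(u-v)^2$, without inverting a matrix. The same line covers mixtures of $g$-priors and a flat prior on the log-linear intercept. A weighted form of the identity gives the companion theorem on Normal approximations to the two posterior distributions. For a sample of size $N$ we bound their total variation distance by a multiple of $\sqrt N/g$, and show by example that $g$ must be allowed to grow with $N$.

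\section{Introduction}

Let $\mathcal P$ be a finite set of categorical variables, one of which, $Y$, takes the values 0 and 1. Classifying $N$ subjects by $\mathcal P$ produces a table of counts $n_i$, $i=1,\dots,n_{ll}$. A log-linear model treats the counts as independent Poisson variables whose means satisfy $\log(\bm\mu)=X_{ll}\bfl$. A logistic regression describes the conditional probabilities that $Y=1$ by $\mathrm{logit}(\bm p)=X_{lt}\bfb$. We use the notation of Papathomas (2018) and, as there, corner point constraints: a parameter vanishes if any of its subscripts is zero.

Each log-linear model determines a logistic regression (Agresti 2002). For instance, if $\mathcal P=\{A,B,Y\}$ and
\[
\log(\mu_{hlj})=\lambda+\lambda^A_h+\lambda^B_l+\lambda^{AB}_{hl}+\lambda^Y_j+\lambda^{AY}_{hj}, \tag{M1}
\]
then the log-odds of $Y=1$ are $\log(\mu_{hl1})-\log(\mu_{hl0})=\lambda^Y_1+\lambda^{AY}_{h1}$. The factor $B$ does not interact with $Y$, and drops out. In general $\bfb=\bfT\bfl$, where $\bfT$ selects the parameters that involve $Y$. The matrix $X_{lt}$ has $n_{lt}$ rows, one for each combination of levels of the factors that interact with $Y$. Both design matrices have full column rank.

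A prior for $\bfl$ therefore induces a prior for $\bfb$. The main theorem of Papathomas (2018), Theorem 1 below, says that the $g$-prior induces the $g$-prior, provided that the model is saturated in $\mathcal P\setminus\{Y\}$. The original proof, the only one we know of, partitions $X_{ll}^\top X_{ll}$, applies the formula for a partitioned inverse, and simplifies the result with an identity for projection matrices. Jing and Papathomas (2020) carry out a shorter calculation of the same kind for the information matrix. It could be specialized to the prior, but it too rests on a partitioned inverse.

This note has two aims. The first is to prove Theorem 1 with no such calculation. The exponent of the $g$-prior is a sum of squares over the cells, and the cells come in pairs that differ only in $Y$. Writing each pair in terms of its average and its difference factorizes the density, and the prior of $\bfb$ is one of the factors. The second aim is to obtain the posterior correspondence of the same paper, Theorem 2 below, in the same way and with an error bound.

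The ingredients are classical. Normal priors for log-linear parameters were used by Knuiman and Speed (1988), and King and Brooks (2001) studied the distribution that they induce on the cell means. Passing to averages and differences amounts to a sum-to-zero coding of $Y$. The orthogonality of that coding is well known, and underlies the prior of Dellaportas and Forster (1999). Our contribution to Theorem 1 is the observation that this change of coordinates is the whole proof. Part (a) of Theorem 2 is known in substance (Palmgren 1981; Christensen 1997; Jing and Papathomas 2020), and we use the usual multinomial-Poisson factorization for it (Baker 1994). No result from these works is assumed.

Section 2 specifies the priors and Section 3 states the results. Section 4 gives two examples, and Section 5 a brief discussion. The proofs are in the Appendix.

\section{The $g$-prior and its mixtures}

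For the parameters $\bfg$ of a generalized linear model, the $g$-prior is a Normal distribution $N(\bfm_\gamma,g\Sigma_\gamma)$, where $g>0$ and $\Sigma_\gamma$ is an inverse information matrix (Zellner 1986; Ntzoufras et al.\ 2003). The choice $g=N$ gives the unit information prior. Giving $g$ a prior $f(g)$ produces a mixture of $g$-priors (Liang et al.\ 2008). We take both specifications below from Papathomas (2018).

\underline{Log-linear regression:} With the intercept listed first,
\[
\bfm_\lambda=(m,0,\dots,0)^\top,\qquad \Sigma_\lambda=\frac{n_{ll}}{N}\,(X_{ll}^\top X_{ll})^{-1}.
\]
The default value of $m$ is $\log(\bar n)$, where $\bar n=N/n_{ll}$.

\underline{Logistic regression:} Here,
\[
\bfm_\beta=\bm 0,\qquad \Sigma_\beta=\frac{4n_{lt}}{N}\,(X_{lt}^\top X_{lt})^{-1}.
\]
This is $4[X_{lt}^\top\mathrm{diag}(t_i)X_{lt}]^{-1}$ with each number of trials $t_i$ replaced by the average $N/n_{lt}$. It is the form of $\Sigma_\beta$ for which the original theorem is proved.

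\section{Correspondence of priors and posteriors}

From now on the log-linear model contains, besides its terms in $Y$, the intercept and every main effect and interaction of the factors in $\mathcal P\setminus\{Y\}$. We call such a model {\it saturated in $\mathcal P\setminus\{Y\}$}. These factors may have any numbers of levels, and any of them may drop out of the logistic regression.

{\bf Theorem 1} (Papathomas 2018){\bf :} Let the log-linear model be saturated in $\mathcal P\setminus\{Y\}$. For every $g>0$ and every $m$, if $\bfl\sim N(\bfm_\lambda,g\Sigma_\lambda)$, then $\bfb=\bfT\bfl\sim N(\bfm_\beta,g\Sigma_\beta)$.

{\it Proof:} In each pair of cells, the difference of the two log-means is a log-odds, and saturation leaves their average free. The prior exponent has no cross term between averages and differences. The Appendix gives the full argument.

Taking $g=N$, or conditioning on $g$, gives the following.

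{\bf Corollary 1:} The unit information prior for $\bfl$ induces the unit information prior for $\bfb$.

{\bf Corollary 2:} A mixture of $g$-priors for $\bfl$ induces the mixture of $g$-priors for $\bfb$ with the same $f(g)$.

The conclusion of Theorem 1 also holds if the log-linear intercept has a flat prior and the other columns of $X_{ll}$ are centered; see the Appendix.

We turn to the posterior distributions. For either model, write $X$ for the design matrix, $\hat\bfg$ for the maximum likelihood estimate, and $Q=(g\Sigma_\gamma)^{-1}$ for the prior precision. The information matrix at $\hat\bfg$ is $\calI=X^\top\mathcal VX$. Here $\mathcal V$ is diagonal, with entries $\hat\mu_i$ for the log-linear model and $t_i\hat p_i(1-\hat p_i)$ for the logistic regression. As in Papathomas (2018), the comparison is between the Normal approximations to the posteriors,
\begin{equation}
N\big((Q+\calI)^{-1}(Q\bfm_\gamma+\calI\hat\bfg),\ (Q+\calI)^{-1}\big). \label{post}
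\end{equation}
Let $\Pi_{lt}$ be this distribution for the logistic regression, and let $\Pi_{ll}$ be the distribution of $\bfT\bfl$ that it gives for the log-linear model. Put $H=\calI(\hat\bfb)^{-1}$.

{\bf Theorem 2:} Let the log-linear model be saturated in $\mathcal P\setminus\{Y\}$, and suppose that $\hat\bfl$ exists, as it does when all counts are positive.

(a) If the contribution of the prior to (\ref{post}) is ignored, by setting $Q=0$, then $\Pi_{ll}=\Pi_{lt}=N(\hat\bfb,H)$ exactly.

(b) Retain the prior, with $m=\log(\bar n)$, and suppose that $n_i\ge\epsilon N$ for all $i$, where $\epsilon>0$. There is a constant $C$, depending only on the model and on $\epsilon$, such that the following holds for all $g>0$. Each of $\Pi_{ll}$ and $\Pi_{lt}$ has mean within $C/g$ of $\hat\bfb$, and covariance matrix between $(1+C/g)^{-1}H$ and $H$ in the positive semidefinite order. Their total variation distance is at most $C\sqrt N/g$.

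{\it Proof:} For (a), we repeat the argument of Theorem 1, weighting the two cells of each pair by their fitted means. For (b), we note that $Q$ is smaller than $\calI$ by a factor of order $1/g$. The details are in the Appendix.

The original proof of the posterior correspondence ignores the prior, which it identifies with letting $g\to\infty$, and reaches (a) as an approximation. Part (b) says when ignoring the prior is justified. If the cell probabilities are fixed and positive, its hypothesis holds for small $\epsilon$ with probability tending to one, whether or not the model is correct. For the unit information prior, the distance between $\Pi_{ll}$ and $\Pi_{lt}$ is then $O(N^{-1/2})$.

\section{Illustrations}

\subsection{The prior for a three-way table}

Take (M1) with all factors binary, so that $n_{ll}=8$ and $n_{lt}=2$, and let $g=N$. Write $\beta_0=\lambda_1^Y$ and $\beta_1=\lambda_{11}^{AY}$. There are four pairs of cells. Two have log-odds $\beta_0$, and two have log-odds $\beta_0+\beta_1$. If $a_1,\dots,a_4$ are the average log-means of the pairs, the prior density of $\bfl$ is proportional to
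\[
\exp\Big\{-\frac18\sum_{k=1}^4(a_k-m)^2\Big\}\,
\exp\Big\{-\frac{\beta_0^2+(\beta_0+\beta_1)^2}{16}\Big\}.
\]
So the two log-odds are independent $N(0,8)$ variables. This is the logistic unit information prior, whose covariance matrix is $8(X_{lt}^\top X_{lt})^{-1}$.

\subsection{The posterior when $g$ does not grow}

Take $\mathcal P=\{Y\}$, with counts $N/4$ for $Y=0$ and $3N/4$ for $Y=1$. Under (\ref{post}) for the log-linear model, the two log-means are independent. Each has prior mean $\log(N/2)$, prior precision $N/(2g)$, and information equal to its count. For the logistic regression, $\hat\beta=\log 3$, $Q=N/(4g)$ and $\calI=3N/16$. The means of $\Pi_{ll}$ and $\Pi_{lt}$ are therefore
\[
M_{ll}=\frac{3g}{3g+2}\log\frac32+\frac{g}{g+2}\log 2,
\qquad
M_{lt}=\frac{3g}{3g+4}\log 3,
\]
and
\[
M_{lt}-M_{ll}=\frac{2g\,\{3g\log(4/3)-\log(729/256)\}}{(3g+2)(3g+4)(g+2)}.
\]
For $g\ge2$ this difference is positive and of exact order $1/g$, while both variances are at most $16/(3N)$. Hence, in this range, the total variation distance tends to zero only if $\sqrt N/g\to0$. For constant $g\ge 2$ it tends to one.

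The reason is that $Q$ is proportional to $N/g$, so the data do not overwhelm a prior with constant $g$. The ``fixed $g$'' in the original statement of Theorem 2 must be read as a non-random $g$ that may depend on $N$, such as the value $g=N$ used in that paper's illustrations.

\section{Discussion}

The proof of Theorem 1 shows where each hypothesis is used. Saturation lets the averages of the pairs vary freely, and the equal weight that $\Sigma_\lambda$ gives to the two cells of a pair removes the cross term. It also yields slightly more than the theorem: under the prior, the averages are independent $N(m,g/(2\bar n))$ variables, and are independent of $\bfb$.

Theorem 2 concerns the approximation (\ref{post}), for one model and non-random $g$. We make no claim about posterior distributions under mixtures of $g$-priors, or about posterior model probabilities. Papathomas (2018) reports numerical discrepancies in both cases.

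\vspace{0.4cm}
{\large\bf Appendix}

{\bf Proof of Theorem 1:} Label the cells $(k,j)$, where $j\in\{0,1\}$ is the level of $Y$ and $k=1,\dots,n_{ll}/2$ runs over the combinations of levels of the other factors. The model is
\[
\eta_{kj}:=\log(\mu_{kj})=\alpha_k+j\,\bfz_k^\top\bfb,
\]
where $\alpha_k$ is the sum of the terms free of $Y$, and $\bfz_k^\top$ is the row of $X_{lt}$ that applies to $k$. The table is a full cross-classification, so every row of $X_{lt}$ applies to $r=n_{ll}/(2n_{lt})$ values of $k$.

By saturation, the parameters free of $Y$ correspond one-to-one to the vector $\bm\alpha$. (There is one parameter for each $k$, and $\alpha_k$ is that parameter plus parameters of lower order, so the system is triangular.) Put $a_k=\frac12(\eta_{k0}+\eta_{k1})=\alpha_k+\frac12\bfz_k^\top\bfb$. Then $\bfl\mapsto(\bm a,\bfb)$ is a linear bijection.

Every entry of $X_{ll}\bfm_\lambda$ equals $m$, so the prior density is proportional to $\exp\{-NS/(2gn_{ll})\}$, where $S=\|X_{ll}(\bfl-\bfm_\lambda)\|^2=\sum_{k,j}(\eta_{kj}-m)^2$. Applying $u^2+v^2=\frac12(u+v)^2+\frac12(u-v)^2$ to each pair,
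\[
S=2\sum_k(a_k-m)^2+\frac12\sum_k(\bfz_k^\top\bfb)^2
 =2\sum_k(a_k-m)^2+\frac r2\,\bfb^\top X_{lt}^\top X_{lt}\bfb. \tag{A.1}
\]
The density is thus a function of $\bm a$ times a function of $\bfb$. The second factor shows that $\bfb$ is Normal, with mean zero and precision
\[
\frac{N}{gn_{ll}}\cdot\frac r2\,X_{lt}^\top X_{lt}
=\frac{N}{4gn_{lt}}\,X_{lt}^\top X_{lt}=(g\Sigma_\beta)^{-1}. \qquad\square
\]

\underline{A flat prior for the log-linear intercept:} Centering the other columns of $X_{ll}$ leaves their coefficients unchanged, and turns the intercept into the average $\bar\eta$ of all the $\eta_{kj}$. The prior density then has the form above, with $S=\sum_{k,j}(\eta_{kj}-\bar\eta)^2$. Since $\bar\eta$ is also the average of the $a_k$, identity (A.1) with $m=\bar\eta$ again separates $\bm a$ from $\bfb$. The prior is the product of an improper measure for $\bm a$ and $N(\bfm_\beta,g\Sigma_\beta)$ for $\bfb$.

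\vspace{0.2cm}
{\bf Proof of Theorem 2:} Up to a constant, the Poisson log-likelihood is $\sum_{k,j}(n_{kj}\eta_{kj}-e^{\eta_{kj}})$, which is strictly concave in $\bfl$. If all counts are positive, it tends to $-\infty$ as $\|\bfl\|\to\infty$, so $\hat\bfl$ exists.

(a) Put $s_k=n_{k0}+n_{k1}$, $\tau_k=\mu_{k0}+\mu_{k1}$ and $p_k=\mu_{k1}/\tau_k$, so that $\mathrm{logit}(p_k)=\bfz_k^\top\bfb$. The log-likelihood equals
\[
\sum_k(s_k\log\tau_k-\tau_k)+\sum_k\{n_{k1}\log p_k+n_{k0}\log(1-p_k)\}.
\]
By saturation, the $\tau_k$ range over $(0,\infty)$ independently of each other and of $\bfb$. The second sum is the logistic log-likelihood, as one sees by merging the terms that share a row of $X_{lt}$. Hence $\hat\tau_k=s_k$ and $\bfT\hat\bfl=\hat\bfb$. In particular, $\hat\mu_{k1}=s_k\hat p_k$ and $\hat\mu_{k0}=s_k(1-\hat p_k)$.

Now let $d_{kj}=\eta_{kj}-\hat\eta_{kj}$, and define the weighted averages
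\[
b_k=\hat p_kd_{k1}+(1-\hat p_k)d_{k0}=\alpha_k-\hat\alpha_k+\hat p_k\bfz_k^\top(\bfb-\hat\bfb).
\]
The identity $pu^2+(1-p)v^2=\{pu+(1-p)v\}^2+p(1-p)(u-v)^2$ gives
\begin{align*}
(\bfl-\hat\bfl)^\top\calI(\hat\bfl)(\bfl-\hat\bfl)
&=\sum_{k,j}\hat\mu_{kj}d_{kj}^2\\
&=\sum_ks_kb_k^2+\sum_ks_k\hat p_k(1-\hat p_k)\{\bfz_k^\top(\bfb-\hat\bfb)\}^2.
\end{align*}
The $s_k$ that share row $i$ of $X_{lt}$ add up to $t_i$, so the last sum is $(\bfb-\hat\bfb)^\top H^{-1}(\bfb-\hat\bfb)$. As $\bfl\mapsto(\bm b,\bfb)$ is an affine bijection, $\bfl\sim N(\hat\bfl,\calI(\hat\bfl)^{-1})$ implies $\bfT\bfl\sim N(\hat\bfb,H)$. This proves (a), and shows that $\bfT\,\calI(\hat\bfl)^{-1}\bfT^\top=H$.

(b) All implied constants depend only on the model and on $\epsilon$. We first bound the fitted means. They add up to $N$, and their likelihood is at least that of the constant table $\mu_i=\bar n$. Therefore $\sum_in_i\log(\hat\mu_i/N)\ge-N\log n_{ll}$. No term of this sum is positive, and $n_i\ge\epsilon N$, so
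\[
\delta N\le\hat\mu_i\le N,\qquad\text{where }\delta=n_{ll}^{-1/\epsilon}.
\]
It follows that $X_{ll}(\hat\bfl-\bfm_\lambda)=\log(\hat{\bm\mu}/\bar n)$ is bounded. So are $\hat\bfl-\bfm_\lambda$ and its subvector $\hat\bfb-\bfm_\beta$. Each logistic weight $t_i\hat p_i(1-\hat p_i)$ is a sum of terms $\hat\mu_{k0}\hat\mu_{k1}/(\hat\mu_{k0}+\hat\mu_{k1})$, and so lies between $\delta N/2$ and $N$. Thus, for both models,
\[
\tfrac12\delta N\,X^\top X\preceq\calI\preceq N\,X^\top X,
\qquad 0\preceq Q\preceq\frac Ng\,X^\top X\preceq\frac{2}{\delta g}\,\calI .
\]
The covariance matrix in (\ref{post}) therefore lies between $\{1+2/(\delta g)\}^{-1}\calI^{-1}$ and $\calI^{-1}$. The mean differs from $\hat\bfg$ by
\[
(Q+\calI)^{-1}Q(\bfm_\gamma-\hat\bfg)=O(1/N)\,O(N/g)\,O(1)=O(1/g).
\]
Applying $\bfT$ in the log-linear case, and using (a), gives the claims about means and covariances.

Finally, standardize by $\bfb\mapsto H^{-1/2}(\bfb-\hat\bfb)$. Each of $\Pi_{ll}$ and $\Pi_{lt}$ becomes a Normal distribution whose mean $\bm\xi$ satisfies $\|\bm\xi\|^2=O(N/g^2)$, and whose covariance eigenvalues $\rho$ satisfy $0\le1/\rho-1\le2/(\delta g)$. Since $\rho-1-\log\rho\le\rho\,(1/\rho-1)^2$, its Kullback--Leibler divergence from the standard Normal distribution is
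\[
\mathrm{KL}=\tfrac12\Big\{\|\bm\xi\|^2+\sum_\rho(\rho-1-\log\rho)\Big\}=O(N/g^2).
\]
Pinsker's inequality bounds the total variation distance by $(\mathrm{KL}/2)^{1/2}$. So both distributions are within $O(\sqrt N/g)$ of $N(\hat\bfb,H)$, and hence of each other. \hfill$\square$

\underline{Other prior means for the intercept:} Part (a) does not involve $m$. In (b), a general $m$ multiplies the bound on $\hat\bfl-\bfm_\lambda$, and hence the bounds on the means and on total variation, by $1+|m-\log(\bar n)|$. For $m=0$ and $g=N$, the distance is $O(N^{-1/2}\log N)$.

\vspace{0.4cm}
{\large\bf References}

\begin{list}{}{\setlength{\itemsep}{0cm}\setlength{\parsep}{0cm}\setlength{\leftmargin}{0.5cm}\setlength{\itemindent}{-0.5cm}}

\item Agresti A (2002) Categorical data analysis, 2nd edn. Wiley, New Jersey

\item Baker SG (1994) The multinomial-Poisson transformation. The Statistician 43:495--504

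\item Christensen R (1997) Log-linear models and logistic regression, 2nd edn. Springer, New York

\item Dellaportas P, Forster JJ (1999) Markov chain Monte Carlo model determination for hierarchical and graphical log-linear models. Biometrika 86:615--633

\item Jing W, Papathomas M (2020) On the correspondence of deviances and maximum-likelihood and interval estimates from log-linear to logistic regression modelling. R Soc Open Sci 7:191483. arXiv:1711.10440

\item King R, Brooks SP (2001) Prior induction in log-linear models for general contingency table analysis. Ann Stat 29:715--747

\item Knuiman MW, Speed TP (1988) Incorporating prior information into the analysis of contingency tables. Biometrics 44:1061--1071

\item Liang F, Paulo R, Molina G, Clyde MA, Berger JO (2008) Mixtures of $g$-priors for Bayesian variable selection. J Am Stat Assoc 103:410--423

\item Ntzoufras I, Dellaportas P, Forster JJ (2003) Bayesian variable and link determination for generalized linear models. J Stat Plan Infer 111:165--180

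\item Palmgren J (1981) The Fisher information matrix for log linear models arguing conditionally on observed explanatory variables. Biometrika 68:563--566

\item Papathomas M (2018) On the correspondence from Bayesian log-linear modelling to logistic regression modelling with $g$-priors. TEST 27:197--220. arXiv:1409.3795

\item Zellner A (1986) On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In: Goel PK, Zellner A (eds) Bayesian inference and decision techniques. North-Holland, Amsterdam, pp 233--243

\end{list}

\end{document}
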